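# Policy Reuse Against All Source Sets at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahmud, Hawasly, Rosman and Ramamoorthy (2013) bound the per-episode regret of an agent that is handed $c$ source policies and plays $T$ episodes of a new Markov decision process (MDP). Their bound is $2.63\sqrt{(c+1)\ln(c+1)/T}$, measured against the policies handed over. We show that in continual transfer the policies need not be supplied. Suppose $J$ unlabelled target MDPs arrive in an arbitrary order, at most $N$ of them are distinct, and $T$ is even. Then one algorithm has average regret at most $\sqrt{2c/T}+\varepsilon$ against every set of $c$ policies, for every $c$, once $J$ exceeds a polynomial in $N$, $T$, $1/\varepsilon$, the episode length and the size of the MDPs. The MDPs need not be separated, and $T$ may be too small to solve any of them. The same algorithm is within $\varepsilon$ of the best $T$-episode learning algorithm in hindsight. A variant also keeps the original guarantee on each individual target. The results are statistical, and we make no claim of computational efficiency.

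## 1 Introduction

A long-lived reinforcement learning agent meets many related tasks, and often has little time with each. A tutoring system, for example, sees each student for a few sessions. Students may come in a limited number of kinds, but the system is not told the kinds, and no student stays long enough for it to work out the best way to teach them. It must combine brief encounters without knowing which ones belong together.

Mahmud et al. (2013) approach continual transfer through policy reuse. Their algorithm, EXP-3-Transfer, receives $c$ source policies and plays $T$ episodes of a target MDP. With returns scaled to $[0,1]$, their Theorem 1 bounds its per-episode regret against each source policy it retains by

$$g(c,T)=2.63\sqrt{(c+1)\ln(c+1)/T}.\tag{1}$$

This guarantee is only as good as the supplied policies. Mahmud et al. obtain them by clustering earlier MDPs, whose optimal policies are assumed known. An agent with $T$ episodes per task need not have that knowledge. Solving each task separately leaves an error that grows with the numbers of states and actions, and can be far larger than (1). Pooling data across tasks seems to require telling the tasks apart.

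We strengthen the theorem by enlarging its comparator from one supplied source set to all source sets. On a sequence of recurring targets, our algorithm has average regret $\sqrt{2c/T}+\varepsilon$ against the best $c$ policies in hindsight, after polynomially many targets. It therefore matches the cost of the best clustering without being given the MDPs or their optimal policies. Both statements follow from a more general one: the algorithm competes with every way of playing $T$ episodes.

The main idea is to split an occasional task into two halves and run the same randomized experiment independently in each. The joint law of the two halves is a Gram matrix of likelihood vectors in $\mathbb R^N$. If two mixtures of MDPs produce nearly the same Gram matrix, their likelihood vectors nearly agree up to an orthogonal map. An orthogonal map has no condition number to pay for, so no separation assumption is needed. The individual MDPs are never identified.

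The stronger comparison holds on average over targets, and it needs the targets to recur, at least approximately. We prove that without recurrence exponentially many targets can be necessary.

### 1.1 Related Work

Policy reuse was introduced by Fernández and Veloso (2006). For a supplied source set, the logarithm in (1) can be removed by the method of Audibert and Bubeck (2009), and Lattimore and Szepesvári (2019) give the bound $\sqrt{2c/T}$. We use their result and claim no credit for that improvement. For large structured policy sets, Jia et al. (2023) and Eldowa et al. (2024) replace $c$ by measures of capacity. All of these results concern one target and a given set of policies.

Azizi et al. (2022) compete with the best small set of arms over a sequence of bandit tasks. Their bounds are polynomial in the total number of arms. Here that would be the number of policies, which is exponential in the number of states.

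Transfer among finitely many unknown models has been studied under identifiability assumptions. Brunskill and Li (2013) require separated MDPs and long tasks. Azar et al. (2013) treat bandits with linearly independent mean vectors. Kausik et al. (2023) and Chen et al. (2024) also assume separation. Tamar et al. (2022) learn a near Bayes-optimal strategy from training MDPs that are given explicitly.

The closest work without separation is on latent MDPs, where each task is drawn independently from a mixture of $N$ MDPs. With one episode per task, Kwon et al. (2021) prove a lower bound exponential in $N$, and Kwon et al. (2024) give an upper bound exponential in $N$. For bandits with $A$ arms and $T$ pulls per task, Kwon et al. (2022) learn a near-optimal strategy from $\mathrm{poly}(A)+\mathrm{poly}(N,T)^{\min(N,T)}$ interactions. For even $T$ our bound is polynomial in every parameter, covers MDPs, and allows any task order. We know of no earlier bound of this kind, even for bandits.

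Several ingredients are borrowed. Second moments of grouped samples are a standard tool for mixtures (Rabani et al., 2014). Our telescoping argument follows analyses of observable operators, such as Liu et al. (2022), which assume good conditioning. The averaging over posterior samples follows Russo and Van Roy (2016) and Zhang (2022). The passage from Bayesian to worst-case regret follows Bubeck et al. (2015). The new step is to align two mixtures by an orthogonal map and carry the alignment to all adaptive strategies.

### 1.2 Paper Organization

Section 2 fixes notation. Section 3 gives the problem, the algorithm and the regret bounds. Section 4 develops the comparison of mixtures behind the bounds, and Section 5 gives lower bounds. Section 6 concludes. All proofs are in Appendix A.

## 2 Preliminaries

All MDPs share $S$ states, $A$ actions, an initial state $s^\circ$ and a discount $\gamma\in[0,1)$. An *outcome* $o$ is a pair of a reward and a next state. An MDP $M$ specifies a distribution $M(o\mid s,a)$ for each state and action. Rewards lie in $[R_{\min},R_{\max}]$, an interval of length $\Delta R$. An episode starts at $s^\circ$ and lasts $H$ steps. Its *payoff* is

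$$(1-\gamma)\sum_{h=1}^H\gamma^{h-1}\,\frac{r_h-R_{\min}}{\Delta R}\in[0,1].$$

Multiplying our bounds by $\Delta R/(1-\gamma)$ restores the units of Mahmud et al. Cutting a longer episode at step $H$ changes its payoff by at most $\gamma^H$. A *policy* $\rho$ chooses an action from the state and the step number, and $V_M^\rho$ is its expected payoff.

We assume a finite set of $K$ outcomes. For general rewards, the agent can round each reward at random to $R_{\min}$ or $R_{\max}$, preserving its mean. This gives $K=2S$ and changes no policy's value, so Theorem 1 covers all bounded rewards. The competing strategies in Theorem 2 then see the rounded rewards.

**Strategies.** A *history* $\tau$ is a sequence of action–outcome pairs, of length $|\tau|$. Its current state $s(\tau)$ is $s^\circ$ if $H$ divides $|\tau|$, and otherwise is the state in its last outcome. Let $P_M(\tau)$ be the product of the outcome probabilities along $\tau$.

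A *strategy* $\sigma$ is any randomized, history-dependent way of playing $T$ episodes. Q-learning and EXP-3-Transfer are examples. We identify $\sigma$ with its weights: $\sigma(\tau)$ is the probability that it chooses the actions of $\tau$ when fed the outcomes of $\tau$. Thus

$$\sigma(\emptyset)=1,\qquad \sum_a\sigma(\tau a)=\sigma(\tau),\qquad \sigma(\tau ao)=\sigma(\tau a),$$

and $\tau$ occurs in $M$ with probability $\sigma(\tau)P_M(\tau)$. Strategies form a polytope, and choosing among them at random averages their weights. We write $v(\sigma,M)$ for the expected average payoff over the $T$ episodes.

Unless stated otherwise, $T$ is even. We put $n=TH/2$ and call a strategy for $T/2$ episodes a *half-strategy*. A *mixture* $\mu$ consists of MDPs $M^1,\dots,M^N$ and a probability vector $(w_1,\dots,w_N)$. We set $v(\sigma,\mu)=\sum_iw_i\,v(\sigma,M^i)$.

**Distances.** Write $\mathrm{TV}$ for total variation distance and $d_{\rm H}^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. We use the standard inequalities $d_{\rm H}^2\le2\,\mathrm{TV}$ and $d_{\rm H}^2\le\mathrm{KL}$. For MDPs, let

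$$d(M,M')=\max_{s,a}\mathrm{TV}\big(M(\cdot\mid s,a),M'(\cdot\mid s,a)\big).$$

By step-by-step coupling, replacing $M$ with $M'$ changes the law of any $t$-step interaction by at most $t\,d(M,M')$ in total variation. In particular,

$$|v(\sigma,M)-v(\sigma,M')|\le TH\,d(M,M').\tag{2}$$

The upper bounds use two published results.

**Fact 1** (Lattimore and Szepesvári, 2019, Theorem 6). *The minimax expected regret of the $c$-armed adversarial bandit, with $T$ rounds and payoffs in $[0,1]$, is at most $\sqrt{2cT}$.*

Treat policies as arms. Since the set of strategies is compact, for any $\rho_1,\dots,\rho_c$ there is a strategy $\sigma$ with

$$v(\sigma,M)\ge\max_iV_M^{\rho_i}-\sqrt{2c/T}\qquad\text{for every }M.\tag{3}$$

**Fact 2** (Powers and Størmer, 1970). *Positive semidefinite matrices $B,\hat B$ satisfy $\|B-\hat B\|_F^2\le\|B^2-\hat B^2\|_*$, where $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_*$ the trace norm.*

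## 3 The Policy Reuse Problem Without Source Policies

We first define the problem. We then give an algorithm that uses a prior over task sequences, and state guarantees from which the prior has been removed.

### 3.1 Defining the Problem

Targets $M_1,\dots,M_J$ are fixed in advance and unknown to the agent. The agent plays $T$ episodes of each in turn. It knows when a new target begins, but receives no label for it. Let $W_j$ be its expected average payoff on $M_j$, and abbreviate $V_{M_j}^\rho$ to $V_j^\rho$.

**Definition 1.** The sequence is *$(N,\delta)$-recurrent* if there are MDPs $M^1,\dots,M^N$ with

$$\frac1J\sum_{j=1}^J\min_i d(M_j,M^i)\le\delta .$$

The case $\delta=0$ says that at most $N$ targets are distinct. A positive $\delta$ allows small perturbations, or a small fraction of arbitrary targets. The agent knows $N$, $\delta$ and $J$.

**Definition 2.** The regret against a nonempty closed set $\Sigma$ of strategies is

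$$\mathrm{Reg}(\Sigma)=\max_{\sigma\in\Sigma}\frac1J\sum_{j=1}^J\big(v(\sigma,M_j)-W_j\big).$$

### 3.2 Twin-Transfer for Policy Reuse

Put $q=KTHJ$, and call an MDP a *grid MDP* if its probabilities are multiples of $1/q$. Every MDP is within distance $K/q$ of a grid MDP. So for each recurrent sequence we can fix grid MDPs $M^1,\dots,M^N$ and labels $z_1,\dots,z_J$ such that

$$\delta_j:=TH\,d(M_j,M^{z_j})\qquad\text{satisfies}\qquad\frac1J\sum_j\delta_j\le\bar\delta:=TH\delta+\frac1J.\tag{4}$$

The *summary* $\theta$ of the sequence lists these grid MDPs and the number of times each label occurs. The number of summaries is at most $(q+1)^{NSAK}(J+1)^N\le e^L$, where

$$L=2NSAK\ln(q+1).$$

The sum $\sum_jv(\sigma,M^{z_j})$ depends on the sequence only through $\theta$. Let $\sigma_\theta$ maximize it over $\Sigma$.

For a mixture $\mu$ and a strategy $\sigma$, the half-strategy $\mathrm{half}(\mu,\sigma)$ does one of the following, each with probability $1/2$.

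- It plays the first $T/2$ episodes of $\sigma$.
- It picks $i$ with probability proportional to $\sqrt{w_i}$ and simulates the first $T/2$ episodes of $\sigma$ in $M^i$. It then plays the last $T/2$ episodes of $\sigma$ on the real target, as if the simulated history had occurred.

**Algorithm 1: Twin-Transfer$(\nu,\Sigma,p)$.** The inputs are a finitely supported prior $\nu$ on recurrent sequences, the set $\Sigma$, and a probability $p\in(0,1]$. The algorithm keeps a record, initially empty. For $j=1,\dots,J$:

1. Condition $\nu$ on the record. If the record has probability zero, use $\nu$ itself.
2. For each summary $\theta$ of positive posterior probability, let $\mu_\theta$ be the mixture of its grid MDPs with weights $w_i=\Pr(z_j=i\mid\theta,\text{record})$. Let $\psi_j$ be the posterior mean of $\mathrm{half}(\mu_\theta,\sigma_\theta)$.
3. With probability $1-p$, draw $\hat\theta$ from the posterior and run $\sigma_{\hat\theta}$. Record nothing.
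4. Otherwise, run $\psi_j$ on the first $T/2$ episodes. Then run it afresh, with independent randomness, on the last $T/2$. Record $j$ and the two histories.

### 3.3 Analysis of Twin-Transfer

Define

$$\varepsilon=p+10\,THN^{9/4}\sqrt{SA}\,\Big(\frac{L}{pJ}+TH\delta\Big)^{1/4}.\tag{5}$$

Our main result is the following.

**Theorem 1.** *Let $T$ be even and $p\in(0,1]$.*

*(a) There is an algorithm, given no source policies, with the following property. On every $(N,\delta)$-recurrent sequence, for every $c$ and all policies $\rho_1,\dots,\rho_c$,*

$$\frac1J\sum_{j=1}^J\Big(\max_iV_j^{\rho_i}-W_j\Big)\le\sqrt{\frac{2c}{T}}+\varepsilon.\tag{6}$$

*(b) Suppose $c$ source policies are supplied and $p\le\sqrt{c/T}$. There is an algorithm such that, on every target of every sequence, each supplied policy $\rho$ satisfies*

$$V_j^\rho-W_j\le3\sqrt{c/T}<g(c,T).$$

*On every $(N,\delta)$-recurrent sequence it also satisfies (6) for every set of $c$ policies, with $2\sqrt{c/T}$ in place of $\sqrt{2c/T}$.*

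Part (b) contains the bound (1), since its first assertion needs neither recurrence nor a large $J$. Both parts follow from a general statement.

**Theorem 2.** *Let $T$ be even, $p\in(0,1]$, and $\Sigma$ a nonempty closed set of strategies. There is a finitely supported distribution over priors such that drawing $\nu$ from it and running Twin-Transfer$(\nu,\Sigma,p)$ gives $\mathrm{Reg}(\Sigma)\le\varepsilon$ on every $(N,\delta)$-recurrent sequence.*

To see the size of $\varepsilon$, let $\delta=0$ and $\kappa=5THN^{9/4}\sqrt{SA}$. When $J\ge\kappa^4L$, the choice $p=(\kappa^4L/J)^{1/5}$ gives

$$\varepsilon=3p\le13\left(\frac{T^4H^4N^{10}S^3A^3K\,\ln(KTHJ+1)}{J}\right)^{1/5}.\tag{7}$$

The polynomial is large, and we have not tried to optimize it. It involves no gap between MDPs, no minimum frequency of a task, and no singular value.

For odd $T\ge3$, apply the results to the first $T-1$ episodes of each target. This adds at most $1/T$ to (6) and to the regret against all strategies.

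We next relate the theorem to the clustering cost of Mahmud et al. Their distance $d_V$ between two MDPs is the larger of the two losses incurred by exchanging their optimal policies. A clustering $\mathbf A$ has $c(\mathbf A)$ clusters, each with a representative MDP. The radius of a cluster is its largest $d_V$ distance to the representative, and $\bar\epsilon(\mathbf A)$ is the size-weighted mean radius. Their cost is $g(c(\mathbf A),T)+\bar\epsilon(\mathbf A)$.

**Corollary 3.** *The algorithm of Theorem 1(a) also has these properties.*

*(i) On every $(N,\delta)$-recurrent sequence, with $\mathbf A$ ranging over clusterings of the $J$ targets,*

$$\frac1J\sum_j\Big(\max_\rho V_j^\rho-W_j\Big)\le\min_{\mathbf A}\Big\{\sqrt{2c(\mathbf A)/T}+\bar\epsilon(\mathbf A)\Big\}+\varepsilon .$$

*(ii) On every such sequence, its average payoff is at most $\varepsilon$ below that of any learning algorithm run from scratch on each target.*

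*(iii) If the targets are drawn independently from an unknown mixture $\mu$ of $N$ MDPs, its expected average payoff is at least $\max_\sigma v(\sigma,\mu)-\varepsilon$.*

Part (ii) limits negative transfer on average. The comparison is with a learner, such as Q-learning, that has all $T$ episodes to itself. This differs from treating Q-learning as an arm whose payoffs are fixed in advance. Part (iii) is the polynomial bound for latent bandits and MDPs mentioned in Section 1.1.

## 4 The Twin Approach to Comparing Mixtures

Step 3 of the algorithm can do badly when posterior samples disagree about how their strategies perform. This section shows that step 4 is then informative.

### 4.1 Aligning Two Mixtures

For a mixture $\mu$, define the *likelihood vector*

$$x(\tau)=\big(\sqrt{w_i}\,P_{M^i}(\tau)\big)_{i=1}^N\in\mathbb R^N .$$

For every action $a$, half-strategy $\pi$ and $t\le n$,

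$$\sum_ox(\tau ao)=x(\tau),\qquad\sum_{|\tau|=t}\pi(\tau)\|x(\tau)\|_1=\sum_i\sqrt{w_i}\le\sqrt N.\tag{8}$$

A history of length $n$ ends at an episode boundary. Hence, for $|\tau|=|\tau'|=n$,

$$\sum_iw_iP_{M^i}(\tau\tau')=\langle x(\tau),x(\tau')\rangle.\tag{9}$$

Running a half-strategy $\psi$ twice on one MDP drawn from $\mu$ therefore gives the *twin law*

$$Q_\mu^\psi(\tau,\tau')=\psi(\tau)\psi(\tau')\langle x(\tau),x(\tau')\rangle .$$

Let $\hat\mu$ be a second mixture, with likelihood vectors $\hat x$. Put

$$m(\tau)=\|x(\tau)\|_1+\|\hat x(\tau)\|_1,\qquad\eta=2\sqrt N\,d_{\rm H}(Q_\mu^\psi,Q_{\hat\mu}^\psi).$$

Throughout, $0/0$ is read as $0$.

**Lemma 4.** *There is an orthogonal matrix $U$ such that $e(\tau)=\hat x(\tau)-Ux(\tau)$ satisfies*

$$\sum_{|\tau|=t}\psi(\tau)\frac{\|e(\tau)\|_2^2}{m(\tau)}\le\eta\qquad(0\le t\le n).$$

The matrix $U$ need not be a permutation, so the lemma does not match the MDPs of one mixture with those of the other.

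### 4.2 Changing the Strategy

Lemma 4 controls the error along histories produced by $\psi$. Another half-strategy $\pi$ may favour histories that are exponentially unlikely under $\psi$. Their likelihood vectors still lie in $\mathbb R^N$, however, and each one-step update is linear. Let

$$\mathrm{Err}(\pi)=\sum_{|\tau|=n}\pi(\tau)\|e(\tau)\|_1 .$$

**Lemma 5.** *There is a nonnegative linear function $\Lambda$ on half-strategies, depending only on $\mu$ and $\psi$, with $\Lambda(\psi)\le NSA$ and the following property. For every $\hat\mu$, with $U$ as in Lemma 4, and every half-strategy $\pi$ whose weights vanish wherever those of $\psi$ do,*

$$\mathrm{Err}(\pi)\le\sqrt{2N^{3/2}\eta}+nN\sqrt{12\,\eta\,\Lambda(\pi)} .$$

### 4.3 From Half a Task to a Whole Task

By (9), a full history is scored by the inner product of its two halves. Controlling both halves thus controls a full strategy, even when its second half adapts to its first.

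**Lemma 6.** *Let $(\mu,\sigma)$ and $(\hat\mu,\hat\sigma)$ be independent draws from one finitely supported distribution on mixture–strategy pairs. Let $\psi=\mathbb E\,\mathrm{half}(\mu,\sigma)$. Then*

$$\mathbb E\big[v(\sigma,\mu)-v(\hat\sigma,\mu)\big]\le7nN^{9/4}\sqrt{SA}\,\Big(\mathbb E\,d_{\rm H}^2(Q^\psi_\mu,Q^\psi_{\hat\mu})\Big)^{1/4}.$$

## 5 Hardness of Continual Transfer

The first term of (6) has the right order, however many targets there are.

**Proposition 7.** *Let $c\ge2$. For every $T$, $J$ and algorithm, there are a $(c,0)$-recurrent sequence and $c$ policies for which the left side of (6) is at least $\frac1{20}\min\{1,\sqrt{c/T}\}$. The MDPs have one state and $c$ actions, with $H=1$ and $\gamma=0$.*

One might hope to replace recurrence by the weaker assumption that a few policies serve all targets well. A polynomial bound is then impossible, even when a single policy is optimal for all targets.

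**Proposition 8.** *Let $H\ge2$, $A=8T$, $S=AH$ and $\gamma=1-1/H$. For every algorithm and every $J\le8^{H-2}$, there is a sequence of targets with a common optimal policy $\rho$ such that*

$$\frac1J\sum_j\big(V_j^\rho-W_j\big)\ge\frac1{4H}.$$

The proof hides a parity constraint, in the spirit of the lower bounds of Tian et al. (2021) and Kwon et al. (2023). Finally, the lower bound of Kwon et al. (2021) rules out a polynomial version of Corollary 3(iii) for $T=1$. A second episode per task thus changes the dependence on $N$ from exponential to polynomial.

## 6 Conclusion

When tasks recur, the regret bound for policy reuse holds against every source set at once, after polynomially many tasks. The agent does not need to solve, label or separate the tasks.

The construction is not efficient. It maintains a posterior over task sequences, and its priors come from a minimax argument. We also leave open the best exponent of $J$, a milder dependence on $\delta$, adaptation to unknown $N$ and $\delta$, and the removal of the extra $1/T$ for odd $T$.

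## Appendix A. Proofs

**Proof of Lemma 4.** Let $X$ have columns $\sqrt{\psi(\tau)/m(\tau)}\,x(\tau)$, indexed by the histories of length $n$ with $m(\tau)>0$. Define $\hat X$ in the same way from $\hat x$. For two such histories, put $k=\langle x(\tau),x(\tau')\rangle$ and $\hat k=\langle\hat x(\tau),\hat x(\tau')\rangle$. Both are nonnegative, and $k+\hat k\le m(\tau)m(\tau')$. Since $(k-\hat k)^2\le2(k+\hat k)(\sqrt k-\sqrt{\hat k})^2$,

$$\|X^\top X-\hat X^\top\hat X\|_F^2=\sum_{\tau,\tau'}\psi(\tau)\psi(\tau')\frac{(k-\hat k)^2}{m(\tau)m(\tau')}\le2\,d_{\rm H}^2(Q_\mu^\psi,Q_{\hat\mu}^\psi).$$

The matrix on the left has rank at most $2N$. Its trace norm is therefore at most $\sqrt{2N}$ times its Frobenius norm, and so at most $\eta$.

Let $B=(X^\top X)^{1/2}$ and $\hat B=(\hat X^\top\hat X)^{1/2}$. Polar decomposition gives $\|X\hat X^\top\|_*=\|B\hat B\|_*\ge\operatorname{tr}(B\hat B)$. Minimizing over orthogonal $U$ and using Fact 2,

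$$\min_U\|\hat X-UX\|_F^2=\|X\|_F^2+\|\hat X\|_F^2-2\|X\hat X^\top\|_*\le\|B-\hat B\|_F^2\le\eta .$$

This proves the claim for $t=n$.

For $|\tau|<n$, put $u(\tau,a)=\sum_o\|e(\tau ao)\|_2$. By (8), $e(\tau)=\sum_oe(\tau ao)$ and $m(\tau)=\sum_om(\tau ao)$. The triangle and Cauchy–Schwarz inequalities give

$$\frac{\|e(\tau)\|_2^2}{m(\tau)}\le\frac{u(\tau,a)^2}{m(\tau)}\le\sum_o\frac{\|e(\tau ao)\|_2^2}{m(\tau ao)}.\tag{10}$$

Multiply by $\psi(\tau a)$ and sum over $a$ and over $\tau$ of a given length. This shows that the sum in the lemma is nondecreasing in $t$. ∎

**Proof of Lemma 5.** Unrestricted sums over $\tau$ in this proof run over $|\tau|<n$. Put $b(\tau)=\|x(\tau)\|_1$ and define

$$\Gamma_{s,a}=\sum_{\tau:\,s(\tau)=s}\psi(\tau a)\frac{x(\tau)x(\tau)^\top}{b(\tau)},\qquad\Lambda(\pi)=\sum_{\tau,a}\pi(\tau a)\frac{x(\tau)^\top\Gamma_{s(\tau),a}^+\,x(\tau)}{b(\tau)},$$

where $+$ denotes the pseudoinverse. These depend only on $\mu$ and $\psi$, and $\Lambda(\psi)=\sum_{s,a}\operatorname{rank}\Gamma_{s,a}\le NSA$.

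*Step 1: telescoping.* Let $D_{s,a,o}$ be the diagonal matrix with entries $M^i(o\mid s,a)$. Then $x(\tau ao)=D_{s,a,o}x(\tau)$ when $s=s(\tau)$. Define $\hat D_{s,a,o}$ from $\hat\mu$ in the same way. For every $y\in\mathbb R^N$,

$$\sum_o\|D_{s,a,o}y\|_1=\sum_o\|\hat D_{s,a,o}y\|_1=\|y\|_1.\tag{11}$$

Define the seminorm

$$[y]_{s,a}=\sum_o\big\|(\hat D_{s,a,o}U-UD_{s,a,o})y\big\|_1,$$

and write $f(\tau,a)=[x(\tau)]_{s(\tau),a}$. With $s=s(\tau)$,

$$e(\tau ao)=\hat D_{s,a,o}\,e(\tau)+(\hat D_{s,a,o}U-UD_{s,a,o})\,x(\tau).\tag{12}$$

By (11), $\sum_o\|e(\tau ao)\|_1\le\|e(\tau)\|_1+f(\tau,a)$. Weighting by $\pi(\tau a)$ and telescoping over lengths gives

$$\mathrm{Err}(\pi)\le\|e(\emptyset)\|_1+\sum_{\tau,a}\pi(\tau a)f(\tau,a).\tag{13}$$

Lemma 4 with $t=0$, together with $m(\emptyset)\le2\sqrt N$, gives $\|e(\emptyset)\|_1\le\sqrt{2N^{3/2}\eta}$.

*Step 2: the one-step errors are small under $\psi$.* Fix $\tau$ and $a$, and drop them from the notation. Take $u$ as in (10), so that $\|e\|_2\le u$.

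Since $\|Uy\|_1\le\sqrt N\|y\|_1$, equation (11) gives $f\le2\sqrt N\,b$. Equations (11) and (12) give

$$f\le\sum_o\|e(\tau ao)\|_1+\|e(\tau)\|_1\le2\sqrt N\,u .$$

We also have

$$m\le b+\sqrt N\,(\|x\|_2+\|e\|_2)\le\sqrt N\,(2b+u).$$

Checking the cases $u\le b$ and $u>b$ shows that $\min(u,b)^2/b\le3u^2/(2b+u)$. Therefore

$$\frac{f^2}{b}\le\frac{12Nu^2}{2b+u}\le12N^{3/2}\,\frac{u^2}{m}.$$

Apply (10) and Lemma 4 at each of the $n$ lengths to get

$$F:=\sum_{\tau,a}\psi(\tau a)\frac{f(\tau,a)^2}{b(\tau)}\le12N^{3/2}n\eta.\tag{14}$$

*Step 3: passing from $\psi$ to $\pi$.* If $y$ is in the range of $\Gamma_{s,a}$, then

$$y=\Gamma_{s,a}\Gamma_{s,a}^+y=\sum_{\tau:\,s(\tau)=s}\frac{\psi(\tau a)}{b(\tau)}\,\langle x(\tau),\Gamma_{s,a}^+y\rangle\,x(\tau),$$

where terms with $b(\tau)=0$ are omitted. The triangle and Cauchy–Schwarz inequalities yield $[y]_{s,a}\le(F\,y^\top\Gamma_{s,a}^+y)^{1/2}$.

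If $\pi(\tau a)>0$, then $\psi(\tau a)>0$, so $x(\tau)$ is in the range of $\Gamma_{s(\tau),a}$. Using Cauchy–Schwarz again, followed by (8) and (14),

$$\sum_{\tau,a}\pi(\tau a)f(\tau,a)\le\Big(F\,\Lambda(\pi)\sum_{\tau,a}\pi(\tau a)b(\tau)\Big)^{1/2}\le\big(F\,\Lambda(\pi)\,n\sqrt N\big)^{1/2}\le nN\sqrt{12\,\eta\,\Lambda(\pi)} .$$

Substituting into (13) completes the proof. ∎

**Proof of Lemma 6.** The two pairs have the same law, so the left side equals $\mathbb E[v(\hat\sigma,\hat\mu)-v(\hat\sigma,\mu)]$. Fix both pairs and take $U$ from Lemma 4.

The half-strategy $\pi=\mathrm{half}(\hat\mu,\hat\sigma)$ equals $(\pi_1+\pi_2)/2$, where

$$\pi_1(\tau)=\hat\sigma(\tau),\qquad\pi_2(\tau')=\frac1Z\sum_{|\tau|=n}\|\hat x(\tau)\|_1\,\hat\sigma(\tau\tau'),\qquad Z=\sum_i\sqrt{\hat w_i}\le\sqrt N .$$

Because $U$ is orthogonal,

$$\langle\hat x(\tau),\hat x(\tau')\rangle-\langle x(\tau),x(\tau')\rangle=\langle\hat x(\tau),e(\tau')\rangle+\langle e(\tau),Ux(\tau')\rangle .$$

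The absolute value of this difference is at most $\|\hat x(\tau)\|_1\|e(\tau')\|_1+\|e(\tau)\|_1\|x(\tau')\|_1$. Multiply by $\hat\sigma(\tau\tau')$ and sum over $|\tau|=|\tau'|=n$. The first term contributes $Z\,\mathrm{Err}(\pi_2)$. The second contributes at most $\sqrt N\,\mathrm{Err}(\pi_1)$, because (8) applied to the continuation of $\hat\sigma$ after $\tau$ gives

$$\sum_{\tau'}\hat\sigma(\tau\tau')\|x(\tau')\|_1\le\sqrt N\,\hat\sigma(\tau).$$

By (9), the laws of the full history of $\hat\sigma$ under $\hat\mu$ and $\mu$ are therefore within $\sqrt N\,\mathrm{Err}(\pi)$ in total variation. Average payoffs lie in $[0,1]$, so

$$v(\hat\sigma,\hat\mu)-v(\hat\sigma,\mu)\le\sqrt N\,\mathrm{Err}(\pi).\tag{15}$$

Now take expectations. The random half-strategy $\pi$ is independent of $\mu$, takes finitely many values, and has mean $\psi$. So it vanishes wherever $\psi$ does, and Lemma 5 applies. Since $\Lambda$ is linear and depends only on $\mu$ and $\psi$,

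$$\mathbb E[\Lambda(\pi)\mid\mu]=\Lambda(\psi)\le NSA .$$

Lemma 5 and Cauchy–Schwarz then give

$$\mathbb E\,\mathrm{Err}(\pi)\le(\sqrt2+\sqrt{12})\,nN^{3/2}\sqrt{SA}\,\sqrt{\mathbb E\eta}.$$

Finally, $\sqrt{\mathbb E\eta}\le\sqrt2\,N^{1/4}(\mathbb E\,d_{\rm H}^2)^{1/4}$ and $\sqrt2(\sqrt2+\sqrt{12})<7$. Combining these with (15) proves the lemma. ∎

**Proof of Theorem 2.** Put $\xi=L/(pJ)+TH\delta$. Then $\varepsilon=p+2\kappa\xi^{1/4}$, with $\kappa=5THN^{9/4}\sqrt{SA}\ge10$. Regret never exceeds one, so we may assume $\xi<1$.

*Step 1: the regret under a prior.* Draw the sequence from $\nu$ and run Twin-Transfer$(\nu,\Sigma,p)$. Let $\theta$ be the true summary, and let $\mathbb E_j$ denote expectation given the record before target $j$. For the analysis, draw a posterior sample $\hat\theta$ on every target, whether or not it is used.

By (2) and the choice of $\sigma_\theta$,

$$\max_{\sigma\in\Sigma}\sum_jv(\sigma,M_j)\le\sum_j\big(v(\sigma_\theta,M^{z_j})+\delta_j\big).$$

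The algorithm's expected payoff on target $j$ is at least $\mathbb E[v(\sigma_{\hat\theta},M^{z_j})-\delta_j]-p$. Given the record, $\hat\theta$ is independent of the sequence. Given also $\theta$, the MDP $M^{z_j}$ has law $\mu_\theta$, the mixture formed for target $j$. Using (4),

$$\mathbb E\,\mathrm{Reg}(\Sigma)\le p+2\bar\delta+\frac1J\sum_j\mathbb E\,G_j,\qquad G_j=\mathbb E_j\big[v(\sigma_\theta,\mu_\theta)-v(\sigma_{\hat\theta},\mu_\theta)\big].\tag{16}$$

Fix $j$ and the record, and write $Q_\theta=Q_{\mu_\theta}^{\psi_j}$. Let $\tilde Q_\theta$ be the conditional law, given $\theta$, of the two histories that step 4 would produce on the actual target $M_j$. Put

$$\bar Q=\mathbb E_j\tilde Q_\theta,\qquad I_j=\mathbb E_j\,\mathrm{KL}(\tilde Q_\theta\,\|\,\bar Q).$$

Coupling gives $\mathbb E_j\,d_{\rm H}^2(Q_\theta,\tilde Q_\theta)\le2\,\mathbb E_j\delta_j$. For independent, identically distributed vectors $Y,\hat Y$ and any fixed $y$, we have $\mathbb E\|Y-\hat Y\|_2^2\le2\,\mathbb E\|Y-y\|_2^2$. Apply this to $Y=\sqrt{Q_\theta}$ and $y=\sqrt{\bar Q}$, and then use the triangle inequality:

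$$\mathbb E_j\,d_{\rm H}^2(Q_\theta,Q_{\hat\theta})\le4\,\mathbb E_j\,d_{\rm H}^2(Q_\theta,\tilde Q_\theta)+4\,\mathbb E_j\,d_{\rm H}^2(\tilde Q_\theta,\bar Q)\le8\,\mathbb E_j\delta_j+4I_j .$$

Since $7\sqrt2\,n\le5TH$, Lemma 6 gives $G_j\le\kappa\,(I_j+2\,\mathbb E_j\delta_j)^{1/4}$.

The coin that selects step 4 is independent of the sequence and of the past. By the chain rule, the mutual information between $\theta$ and the final record is $p\sum_j\mathbb EI_j$. This is at most the entropy of $\theta$, which is at most $L$. Jensen's inequality turns (16) into

$$\mathbb E\,\mathrm{Reg}(\Sigma)\le p+2\bar\delta+\kappa\Big(\frac L{pJ}+2\bar\delta\Big)^{1/4}.$$

As $L\ge2$, we have $L/(pJ)+2\bar\delta\le2\xi$. In particular $2\bar\delta\le2\xi\le0.2\,\kappa\xi^{1/4}$. Hence

$$\mathbb E\,\mathrm{Reg}(\Sigma)\le\beta:=p+1.4\,\kappa\xi^{1/4}<\varepsilon.\tag{17}$$

*Step 2: removing the prior.* Let $\zeta=(\varepsilon-\beta)/2$. The $(N,\delta)$-recurrent sequences form a bounded subset of a Euclidean space. Choose a finite set $\mathcal F$ of them such that every recurrent sequence is, target by target, within distance $\zeta/(2JTH)$ of a member of $\mathcal F$. By coupling, the regrets of any algorithm on two such neighbouring sequences differ by at most $\zeta$.

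For a prior $\nu$ on $\mathcal F$, let $r_\nu\in\mathbb R^{\mathcal F}$ list the regrets of Twin-Transfer$(\nu,\Sigma,p)$ on the members of $\mathcal F$. By (17), $\langle\nu,r_\nu\rangle\le\beta$.

Suppose the convex hull of the vectors $r_\nu$ missed the open convex set of vectors whose coordinates are all below $\beta+\zeta$. A separating hyperplane would then have a nonzero, nonnegative normal, which we can scale to a prior $\nu_0$. It would satisfy $\langle\nu_0,r_\nu\rangle\ge\beta+\zeta$ for every $\nu$. This fails at $\nu=\nu_0$.

So some finite convex combination of the vectors $r_\nu$ has all coordinates below $\beta+\zeta$. Drawing the prior with these weights gives regret at most $\beta+2\zeta=\varepsilon$ on every recurrent sequence. ∎

**Proof of Theorem 1.** For (a), apply Theorem 2 with $\Sigma$ the set of all strategies. For each source set, compare with the strategy in (3).

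For (b), let $\Sigma$ consist of the strategies $\sigma$ such that $v(\sigma,M)\ge V_M^\rho-2\sqrt{c/T}$ for every MDP $M$ and every supplied policy $\rho$. This set is closed. Given any $c$ further policies, apply (3) to all $2c$ policies. The resulting strategy lies in $\Sigma$ and is within $2\sqrt{c/T}$ of the best of the further policies on every MDP. Theorem 2 now gives the second assertion.

On every target of every sequence, the algorithm runs a member of $\Sigma$ with probability $1-p$. Thus

$$V_j^\rho-W_j\le2\sqrt{c/T}+p\le3\sqrt{c/T}.$$

Convexity gives $(c+1)\ln(c+1)\ge2c\ln2$ for $c\ge1$, and $2.63\sqrt{2\ln2}>3$. Therefore $3\sqrt{c/T}<g(c,T)$. ∎

**Proof of Corollary 3.** For (i), apply (6) to the optimal policies of the cluster representatives. On each target, the policy of its representative loses at most the radius of its cluster. Part (ii) holds because a learning algorithm run from scratch is a strategy. For (iii), every sequence drawn from $\mu$ is $(N,0)$-recurrent. Apply Theorem 2 to each such sequence, compare with a maximizer of $v(\cdot,\mu)$, and take expectations. ∎

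**Proof of Proposition 7.** The proof of Theorem 5.1 of Auer et al. (2002) gives $c$ Bernoulli bandits, each with $c$ arms, with the following property. If one is drawn uniformly, the expected total payoff of any algorithm over $T$ rounds is at least $\frac1{20}\min\{T,\sqrt{cT}\}$ below $T$ times the best mean. Draw the targets independently in this way, and take the arms as the policies. Earlier targets are independent of the current one, so the bound holds on each target. Some fixed sequence does at least as badly as the average. ∎

**Proof of Proposition 8.** Identify the actions with $\mathbb Z_A$. The states are pairs $(h,u)$ with $1\le h\le H$ and $u\in\mathbb Z_A$, and $s^\circ=(1,0)$. Draw one key $(k_1,\dots,k_{H-1})$ uniformly from $\mathbb Z_A^{H-1}$.

For each target, draw fresh independent uniform values $z_{h,a}\in\mathbb Z_A$ for $h<H$ and $a\in\mathbb Z_A$, and put $y=\sum_{h<H}z_{h,k_h}$. At $(h,u)$ with $h<H$, action $a$ gives reward $0$ and leads to $(h+1,u+z_{h,a})$. At $(H,u)$ the state does not change, action $y$ gives reward $1$, and all other actions give $0$.

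Call an episode that earns reward $1$ a *win*. A win has payoff $(1-\gamma)\gamma^{H-1}\ge1/(eH)$. Let $\rho$ play $k_h$ at $(h,u)$ for $h<H$, and play $u$ at $(H,u)$. This policy always wins, so it is optimal for every target.

Compare this with a *null* process, in which each target's $y$ is uniform and independent of everything else. Let $E$ be the event that, within each target, the algorithm leaves at least one pair $(h,k_h)$ untried. If such a pair is untried, then $y$ and the tried entries $z_{h,a}$ are independent and uniform in both processes. So for each key, every complete interaction in $E$ has the same probability under the two processes. In particular $\Pr(E)$ is the same under both.

Under the null process, the key is independent of the interaction. Within one target the algorithm tries at most $T$ actions at each step $h$, and so covers at most $T^{H-1}$ keys. Hence

$$\Pr(E^c)\le J\,(T/A)^{H-1}\le1/8 .$$

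Also under the null process, the probability of any win on a given target is at most $T/A=1/8$. The expected fraction of wins under the real process is therefore at most $1/4$. The expected average regret is at least $3/(4eH)\ge1/(4H)$, and some fixed key and sequence attain at least this value. ∎
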